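# Simulating Counter Machines with Four Registers over Random Ordered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A register automaton over an ordered domain stores a bounded number of input values and can only compare them. Reachability and equivalence of deterministic register automata (DRAs) are decidable over dense and non-dense domains alike. In this work, we ask what remains decidable when the input values are drawn independently from a fixed distribution, as in random testing.

We show that four registers then suffice to simulate any two-counter machine, for infinitely many steps, with arbitrarily small error probability. The same DRA works for every distribution with no largest value, that is, with no atom at the top of its support. This covers all atomless distributions, all fully supported distributions on the rationals, and all distributions on the integers whose support is unbounded above. For each of them, almost-sure reachability is $\Pi^0_2$-hard, reachability probabilities cannot be approximated, and the length that a random test needs to expose a wrong hypothesis has no computable bound. Over the integers, almost-sure reachability is decidable exactly when the support is finite. Finally, for atomless distributions, the reachability probabilities of DRAs are exactly the left-computably-enumerable reals in $[0,1]$, whereas almost-sure reachability with one register is decidable in polynomial time.

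## 1 Introduction

In Angluin's framework for active learning [3], a learner refines a hypothesis until an equivalence query confirms it. A black-box system cannot answer such a query, so in practice the hypothesis is tested on random inputs. For finite automata, the behavior of such tests is well understood. The system and the hypothesis together form a finite Markov chain. One can compute the probability that a test ever finds a counterexample, and bound how long the test should run.

In this paper, we study the same question for *deterministic register automata* (DRAs) over *ordered* data domains [4, 11]. Li, Tang and Yen [14] recently treated dense domains such as $\mathbb Q$ and non-dense domains such as $\mathbb Z$ in a single framework. They show that minimal DRAs coincide over the two domains and that configuration reachability over $\mathbb Z$ is decidable. They also learn DRAs with membership, equivalence and memorability queries. Their equivalence oracle is exact. In their experiments, the randomized oracle of RALib [7] sometimes accepted an incorrect model.

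Analyses of DRAs usually rest on a finite abstraction, which retains only the relative order of the stored values. On random data, this abstraction omits the probability of each gap between stored values. A DRA cannot inspect these probabilities, and it has no arithmetic, constants or clocks. We show that it can nevertheless use them as reliable unbounded memory.

**Contributions.** Our main result (Theorem 7) turns any two-counter program with coin tosses into a DRA with four registers. On independent, identically distributed inputs, the DRA follows the entire computation of the program with probability at least $1-\varepsilon$. The only assumption is that the distribution has no largest value. Neither the automaton nor the error bound depends on the distribution.

We derive the following results.

- For every distribution with no largest value, almost-sure reachability is $\Pi^0_2$-hard, and probability $1$ cannot be distinguished from probability at most $\varepsilon$ (Theorem 9). This yields a complete classification of the distributions on $\mathbb Z$ (Corollary 10). With five registers, hardness extends to every distribution on $\mathbb R$ that is not purely atomic (Theorem 11).
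- For atomless distributions, the reachability probabilities of DRAs are exactly the left-c.e. reals in $[0,1]$ (Theorem 12). With one register, almost-sure reachability for these distributions is in polynomial time (Theorem 13).
- For distributions with no largest value, a hypothesis can pass random tests up to any given computable length with high probability, and still be wrong on almost all sufficiently long words (Corollary 14).

The main technical challenge is that the automaton does not know the distribution, which may be continuous, discrete or mixed, with arbitrarily irregular masses. We use a coordinate in which waiting for a larger input advances a register by $1$ on average, with variance at most $1$, whatever the distribution. A race between two registers then doubles this coordinate with a small relative error. Counters are stored as ratios, and the errors are summable because all coordinates keep growing.

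**Related Work.** Almost-sure termination is $\Pi^0_2$-complete for probabilistic programs with arithmetic [12]. The closest undecidability results that we know concern stochastic hybrid systems, whose variables have different slopes and linear guards [6], and stochastic timed games, where a player chooses exact delays [1]. Our automata have none of these features. Almost-sure model checking is decidable for single-clock stochastic timed automata [5], and our one-register procedure resembles the method used there.

Comparisons of uniform samples have been used to generate particular probabilities since von Neumann [17]; see also the Buffon machines of [8]. A finite automaton that reads tosses of a biased coin realizes only rational functions of the bias [16]. In logic, first-order sentences about a random permutation need not have limiting probabilities [9].

Several ingredients of our proof are known. The coordinate is the cumulative hazard from the theory of records [19]. Doubling by a race at two speeds is used for hybrid automata [2], and encodings that tolerate imprecision appear in [10]. Making the errors of a counter simulation summable is an idea from stochastic chemical reaction networks [20]. To our knowledge, a simulation by comparisons alone has not been given before.

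## 2 Preliminaries

Let $\Sigma\in\{\mathbb Z,\mathbb Q,\mathbb R\}$. Words $a_1\dots a_n$ and $b_1\dots b_n$ have the same *type* if $a_i<a_j\Leftrightarrow b_i<b_j$ for all $i,j$. We use the model of [4, 14].

**Definition 1.** A *$k$-DRA* is a tuple $\mathcal A=(Q,q_0,F,\Delta)$. The finite set $Q$ is partitioned into $Q_0,\dots,Q_k$, with $q_0\in Q_0$ and $F\subseteq Q$. A *configuration* is a pair $(p,v)$, where $p\in Q_i$ and $v$ is a word of $i$ distinct values. A transition $(p,\tau,E,q)\in\Delta$ applies to $(p,v)$ on input $a$ if $v\cdot a$ has type $\tau$. It moves to $q$ and deletes from $v\cdot a$ the positions in $E$, which include any earlier copy of $a$. Each pair $(p,\tau)$ has at most one transition. The language $L(\mathcal A)$ consists of the words whose run from $q_0$, with empty registers, ends in $F$.

All DRAs below are *complete*, meaning that every word has a run, and *well-typed*, meaning that the state determines the type of the register word.

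Let $\mu$ be a Borel probability measure on $\Sigma$, and let $\xi_1,\xi_2,\dots$ be independent samples from $\mu$. Write $r_\ell(\mathcal A)$ for the probability that some prefix of $\xi_1\dots\xi_\ell$ is in $L(\mathcal A)$, and put
$$\mathrm{reach}_\mu(\mathcal A)=\lim_{\ell\to\infty} r_\ell(\mathcal A).$$
The *almost-sure reachability problem* for a fixed $\mu$ asks whether $\mathrm{reach}_\mu(\mathcal A)=1$.

An *atom* is a value of positive probability. We say that $\mu$ *has a largest value* if some atom $x$ satisfies $\mu((x,\infty))=0$, and we define smallest values symmetrically. If $\mu$ is atomless, the type of $\xi_1\dots\xi_\ell$ is a uniformly random permutation. Then $r_\ell(\mathcal A)$ is a computable rational that does not depend on $\mu$.

**Example 2.** A *record* is a symbol larger than all earlier ones. A 1-DRA can store the current maximum and accept once two consecutive symbols are records. It can reach acceptance from every configuration. Yet for atomless $\mu$ it does not accept almost surely. Cutting a random permutation before each record gives the cycles of a uniformly random permutation, and two consecutive records give a fixed point. Hence the reachability probability is $1-1/e$. ∎

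A *counter program* has finitely many locations and counters over $\mathbb N$. An instruction increments a counter, tests a counter, branches on a fair coin, or halts. A test takes its *zero branch* if the counter is $0$, and otherwise decrements the counter and takes its other branch. A *counter machine* is a counter program without coins. Let $\mathrm{halt}(P)$ be the probability that $P$ halts from its initial location with all counters $0$. We call $P$ *mortal* if it halts with probability $1$ from every configuration, reachable or not.

We describe DRAs as finite programs over $k$ data variables. Such a program may copy and compare variables. It may also read a symbol, compare it with the variables, and assign it to one of them. To obtain a $k$-DRA, keep the distinct values of the variables in the registers. The state records the program location, the register of each variable, and the type of the register word. An operation that needs no input reads a symbol and ignores it. For fixed $k$, the number of states is linear in the size of the program.

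## 3 Simulating Counter Programs over Dense and Non-Dense Domains

Throughout this section, $\mu$ has no largest value. Almost surely, every symbol $x$ in the stream therefore satisfies $\mu((x,\infty))>0$, and we consider only such values.

### 3.1 Records as Noisy Increments

We use four variables $u,a_1,a_2,w$, of which $w$ is scratch space, and three primitives.

- $\mathsf{reset}(x)$ stores the next symbol in $x$.
- $\mathsf{step}(x)$ waits for a symbol larger than $x$ and stores it in $x$.
- $\mathsf{flip}$ stores the next symbol in $w$ and compares the following symbol with it. It returns $1$ if that symbol is larger, returns $0$ if it is smaller, and starts again on a tie.

All three terminate almost surely. By symmetry, $\mathsf{flip}$ returns a fair bit independent of the past.

Define the *height* and the *level* of a value $x$ by
$$H(x)=\int_{(-\infty,x]}\frac{\mu(dz)}{\mu([z,\infty))},\qquad h(x)=\log_2H(x).$$
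The height is finite and non-decreasing in $x$. For the uniform distribution on $(0,1)$ it is $-\ln(1-x)$. For the distribution $\mu(\{i\})=2^{-i}$ on the positive integers it is $H(i)=i/2$. Heights occur only in the analysis.

**Lemma 3.** *Conditionally on the past, $\mathsf{step}(x)$ increases $H(x)$ by an amount with mean $1$ and variance at most $1$. The height produced by $\mathsf{reset}$ also has mean $1$ and variance at most $1$.*

*Proof.* Treat $\mathsf{reset}$ as a step from $x=-\infty$, where $H=0$. Write $\nu(dz)=\mu(dz)/\mu([z,\infty))$ and $T=\mu((x,\infty))$. The new value $Y$ satisfies $\Pr[Y\ge z]=\mu([z,\infty))/T$ for $z>x$. The increase is $D=\nu((x,Y])$. By Tonelli's theorem,
$$\mathbb E D=\int_{z>x}\Pr[Y\ge z]\,\nu(dz)=\int_{z>x}\frac{\mu(dz)}{T}=1,$$
$$\mathbb E D^2\le2\int_{z>x}\int_{z'\ge z}\Pr[Y\ge z']\,\nu(dz')\,\nu(dz)=2\int_{z>x}\frac{\mu([z,\infty))}{T}\,\nu(dz)=2.\qquad∎$$

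Now let $w$ start from the bottom and chase $x$ at twice its speed:

```
double(x):
    reset(w)
    repeat  step(w); step(w); step(x)  until w ≥ x
```

If $x$ starts at height $\lambda$, then $w$ catches it after about $\lambda$ rounds, at height about $2\lambda$. The next lemma, proved in Appendix A, makes this precise.

**Lemma 4.** *The procedure $\mathsf{double}(x)$ terminates almost surely. If $x$ starts at level $s\ge8$, then with probability at least $1-7\cdot2^{-s/2}$ its new level $s'$ satisfies*
$$|s'-s-1|\le4\cdot2^{-s/4}.$$

We call $|s'-s-1|$ the *error* of the doubling. The doubling is *accurate* if $s\ge 8$ and its error obeys this bound.

### 3.2 The Simulation

Fix a two-counter program $P$ and a rational $\varepsilon\in(0,1)$. We represent the counter $c_i$ by
$$d_i=h(a_i)-h(u)\approx2c_i.$$
Algorithm 1 defines the DRA $\mathcal A_{P,\varepsilon}$. The location of $P$ is kept in the finite control.

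**Algorithm 1.** The automaton $\mathcal A_{P,\varepsilon}$, where $m=48+2\lceil\log_2(1/\varepsilon)\rceil$.

```
Initialization:
    reset(u)
    repeat  step(u); call flip 2m+2 times
    until all 2m+2 calls return 1
    a₁ := u;  a₂ := u

Simulation of one instruction of P:
    double(u); double(a₁); double(a₂)
    case increment cᵢ:  double(aᵢ); double(aᵢ)
    case test cᵢ:       double(u); double(a₃₋ᵢ)
                        if aᵢ < u
                          then aᵢ := u; take the zero branch
                          else double(u); double(a₃₋ᵢ); take the other branch
    case coin:          branch on flip
    case halt:          enter an accepting sink
```

Suppose first that all doublings have error $0$. The three opening doublings leave $d_1$ and $d_2$ unchanged. An increment adds $2$ to $d_i$. A test subtracts $1$ from $d_i$ and checks its sign, and then either resets it to $0$ or subtracts another $1$. Neither affects $d_{3-i}$.

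Regardless of errors, the variables $u,a_1,a_2$ never decrease after the initialization. Every instruction steps each of them at least once and performs at most seven doublings.

The *trace* of a run is its sequence of simulated instructions and branches, numbered from $0$. Each primitive starts on unread symbols, and the value that $\mathsf{flip}$ leaves in $w$ is never used afterwards. We may therefore draw in advance a sequence $\beta$ of independent fair bits for the coin instructions of $P$. The estimates below hold conditionally on any fixed $\beta$.

A run is *calm from $t$* if $u,a_1,a_2$ have level at least $48$ when instruction $t$ begins and every doubling from then on is accurate. A run that halts before instruction $t$ also counts as calm from $t$.

**Lemma 5.**
1. *The run is calm from $0$ with probability at least $1-\varepsilon$.*
2. *For $t\ge2^{49}$, it is calm from $t$ with probability at least $1-600/\sqrt t$.*
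3. *In a run that is calm from $t$, the errors of all doublings from instruction $t$ on sum to less than $1/4$.*

The proof, in Appendix A, sums geometric series. By the second item, almost every run is calm from some point on, even if it went wrong earlier. Such a run eventually behaves like a genuine computation.

**Lemma 6.** *Consider a run that is calm from $t$.*
1. *Suppose that a test of $c_i$ at or after instruction $t$ takes the zero branch. Then all later tests of $c_i$ agree with a true counter that has value $0$ after that test. If $t=0$, all tests agree with true counters that start at $0$.*
2. *If the trace is infinite, some suffix of it is a computation of $P$ from some configuration.*

*Proof.* We have $d_i=0$ after a zero branch, and also after the initialization. We argue by induction along the trace from that point. By Lemma 5(3), $d_i$ is within $1/4$ of $2c_i-1$ at the comparison of each test. If $c_i=0$, then $H(a_i)<H(u)$ and so $a_i<u$. If $c_i\ge1$, then $H(a_i)>H(u)$ and so $a_i>u$. This proves the first item.

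For the second item, it remains to treat a counter $c_i$ that takes no zero branch from instruction $t$ on. Let $d$ be the value of $d_i$ when instruction $t$ begins. Consider a later test, and let $z$ be the number of increments minus the number of decrements of $c_i$ from instruction $t$ up to that test. Since $a_i\ge u$ at the comparison, we have $d+2z-1+1/4\ge0$, so $z>-d/2$. A true counter that starts at any integer at least $\max(d/2,0)$ is thus positive at every test, and it explains all the branches. ∎

We now state the main theorem.

**Theorem 7.** *Given a two-counter program $P$ and a rational $\varepsilon\in(0,1)$, one can construct a 4-DRA $\mathcal A=\mathcal A_{P,\varepsilon}$ with $O(|P|+\log(1/\varepsilon))$ states. For every distribution $\mu$ with no largest value, it has the following properties.*
1. *Conditionally on the coin sequence $\beta$, with probability at least $1-\varepsilon$, the whole trace is the computation of $P$ on $\beta$. In particular,*
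$$(1-\varepsilon)\,\mathrm{halt}(P)\le\mathrm{reach}_\mu(\mathcal A)\le1-(1-\varepsilon)\,(1-\mathrm{halt}(P)).$$
2. *If $P$ is mortal, then $\mathrm{reach}_\mu(\mathcal A)=1$.*

*Proof.* Algorithm 1 uses four variables and has $O(|P|+m)$ locations. The first item follows from Lemmas 5(1) and 6(1).

Every instruction is completed almost surely, so almost every non-accepting run has an infinite trace. By Lemmas 5(2) and 6(2), for almost every such run there are a configuration $\gamma$ and an index $j$ such that $P$ does not halt from $\gamma$ on the bits $\beta_j\beta_{j+1}\cdots$. If $P$ is mortal, this event has probability $0$ for each of the countably many pairs $(\gamma,j)$. ∎

## 4 Analysis and Testing of DRAs on Random Data

### 4.1 Complexity of Decision Problems

To obtain probability exactly $1$ from Theorem 7, we need programs that recover from corrupted counters. They do so by restarting at random times. The construction is in Appendix B.1.

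**Lemma 8.** *From a counter machine $M$ one can construct two-counter programs $P_M$ and $P'_M$ with the following properties.*
1. *If $M$ halts on input $0$ after $T$ steps, then $P_M$ is mortal and needs at least $T$ steps to halt from its initial configuration. Otherwise $\mathrm{halt}(P_M)=0$.*
2. *If $M$ halts on every input, then $P'_M$ is mortal. Otherwise $\mathrm{halt}(P'_M)<1$.*

**Theorem 9.** *Fix a distribution $\mu$ that has no largest value or no smallest value. The following hold for 4-DRAs.*
1. *For every fixed $\varepsilon\in(0,1)$, no algorithm distinguishes $\mathrm{reach}_\mu(\mathcal A)=1$ from $\mathrm{reach}_\mu(\mathcal A)\le\varepsilon$.*
2. *Almost-sure reachability is $\Pi^0_2$-hard. It is $\Pi^0_2$-complete if $\mu$ is atomless or is given by a computable mass function on $\mathbb Q$.*

*Proof.* Reversing all comparisons if necessary, assume that $\mu$ has no largest value. We may also assume that $\varepsilon$ is rational.

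By Theorem 7 and Lemma 8, the automaton $\mathcal A_{P_M,\varepsilon}$ has reachability probability $1$ if $M$ halts on $0$, and at most $\varepsilon$ otherwise. The automaton $\mathcal A_{P'_M,1/2}$ has reachability probability $1$ exactly when $M$ halts on every input, which is a $\Pi^0_2$-complete property [18].

Under either additional assumption, $r_\ell(\mathcal A)$ can be effectively approximated from below. The condition $\forall j\,\exists\ell:\ r_\ell(\mathcal A)>1-2^{-j}$ is therefore in $\Pi^0_2$. ∎

Reachability probabilities depend only on the language. Minimization is effective and does not increase the number of registers [4, 14], so Theorem 9 also holds for canonical DRAs.

**Corollary 10.** *For a fixed distribution on $\mathbb Z$, almost-sure reachability for DRAs is decidable if and only if the support is finite.*

*Proof.* An infinite subset of $\mathbb Z$ lacks a maximum or a minimum, so Theorem 9 applies. With finite support, the configurations form a finite Markov chain, and almost-sure reachability depends only on its graph. ∎

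One more register handles distributions such as a clipped Gaussian, which has atoms at both ends. The proof is in Appendix B.2.

**Theorem 11.** *Fix a distribution $\mu$ on $\mathbb R$ whose atoms have total mass less than $1$. For 5-DRAs, almost-sure reachability is $\Pi^0_2$-hard, and there is a $\delta>0$ such that no algorithm approximates $\mathrm{reach}_\mu$ within $\delta$.*

We next determine which probabilities occur. A real is *left-c.e.* if it is the limit of a computable non-decreasing sequence of rationals.

**Theorem 12.** *Let $\mu$ be atomless. A real $\alpha\in[0,1]$ is the reachability probability of a DRA if and only if it is left-c.e. Four registers suffice.*

In particular, for each left-c.e. $\alpha\in[0,1]$, some 4-DRA accepts a fraction of the permutations of length $\ell$ that tends to exactly $\alpha$. Examples include $1/\pi$, Euler's constant and Chaitin's $\Omega$.

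Theorem 7 alone gives $\alpha$ only up to $\varepsilon$, and the automaton cannot detect its errors. In Appendix B.3, the simulated program uses the recursion theorem to analyze the automaton that simulates it. It then supplies just the probability that is still missing.

With a single register, the only obstruction to almost-sure reachability, apart from dead states, is the drift towards an end of the domain seen in Example 2. Appendix B.4 shows how to detect it.

**Theorem 13.** *For atomless $\mu$, almost-sure reachability for 1-DRAs is decidable in polynomial time.*

### 4.2 Random Testing of Hypotheses

For a target $\mathcal A$ and a hypothesis $\mathcal H$, let $\mathrm{err}_\ell$ be the probability that they disagree on $\xi_1\dots\xi_\ell$. Exact equivalence of DRAs is decidable [4, 14]. Its statistical counterpart is not.

**Corollary 14.** *Let $\mu$ have no largest value.*
1. *For every fixed $\varepsilon\in(0,1)$, no algorithm distinguishes pairs of 4-DRAs with $\lim_\ell\mathrm{err}_\ell=0$ from pairs with $\lim_\ell\mathrm{err}_\ell\ge1-\varepsilon$.*
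2. *There is a constant $c>0$ with the following property. For every computable $f$ and infinitely many $n$, there is an $n$-state 4-DRA for which the hypothesis with empty language has $\mathrm{err}_\ell\to1$, although $\xi_1\dots\xi_{f(n)}$ has a counterexample as a prefix with probability at most $2^{-cn}$.*

*Proof.* For the first item, compare $\mathcal A_{P_M,\varepsilon}$ with the hypothesis that accepts every word. Since the accepting state is a sink, $\mathrm{err}_\ell=1-r_\ell$.

For the second item, take $\mathcal A_{P_M,\varepsilon}$ with $\varepsilon=2^{-|P_M|}$. It has $n(M)=\Theta(|P_M|)$ states. Infinitely many machines $M$ halt on $0$ after more than $f(n(M))$ steps, since otherwise halting would be decidable. For these machines, $\mathrm{err}_\ell=r_\ell\to1$. The automaton reads at least one symbol per instruction, so Theorem 7(1) gives $r_{f(n(M))}\le\varepsilon$. ∎

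## 5 Conclusion and Discussion

We studied DRAs over ordered domains whose inputs are drawn independently at random. Dense and non-dense domains again admit a single treatment, but here it leads to undecidability: four registers simulate counter machines under every distribution with no largest value. For atomless distributions the order is essential. All symbols are then distinct almost surely, so a DRA with only identity tests follows one fixed sequence of states.

The simulation is very slow, and Corollary 14 concerns worst-case guarantees for long tests with independent symbols. It does not affect Angluin's sampling guarantee [3] for a fixed distribution on finite words.

The obstruction also disappears for tests that use memorability queries. Over a dense domain, suppose that a tester picks the type of the next symbol uniformly, relative to the memorable values of the target and the registers of the hypothesis. The two states and the joint type of these values then form a finite Markov chain.

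We leave open the cases of two and three registers. We also do not classify the purely atomic distributions that have infinite support and both a largest and a smallest value.

## A Missing Proofs of Section 3

### A.1 Proof of Lemma 4

Let $\lambda$ be the initial height of $x$. For the analysis, let the loop continue forever, and write the heights of $w$ and $x$ after $n$ rounds as
$$W_n=2n+1+Z_n,\qquad X_n=\lambda+n+Z'_n.$$
By Lemma 3, $Z$ and $Z'$ are martingales of mean $0$, with $\mathbb EZ_n^2\le2n+1$ and $\mathbb E(Z'_n)^2\le n$.

If the actual loop continues after round $n$, then $W_n\le X_n$, that is, $Z'_n-Z_n\ge n+1-\lambda$. By Chebyshev's inequality, the probability of this tends to $0$ as $n\to\infty$. This proves termination.

Now suppose that $\lambda=2^s\ge256$. Put $\delta=\lambda^{3/4}\le\lambda/4$ and $N=\lfloor2\lambda\rfloor$. By Kolmogorov's maximal inequality for martingales, we have $|Z_n|,|Z'_n|\le\delta$ for all $n\le N$, except with probability at most
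$$(3N+1)/\delta^2\le7\lambda^{-1/2}.$$
Assume that these bounds hold. Then $W_n-X_n$ is within $2\delta$ of $n+1-\lambda$ for $n\le N$.

At $n=\lfloor\lambda+2\delta\rfloor\le N$ we have $W_n>X_n$, and hence $w>x$. So the loop exits in some round $\rho\le\lambda+2\delta$. At the exit, $W_\rho\ge X_\rho$, which gives $\rho\ge\lambda-1-2\delta$. Consequently,
$$|X_\rho-2\lambda|\le3\delta+1\le4\delta.$$
Thus $X_\rho=2\lambda(1+y)$ with $|y|\le2\lambda^{-1/4}\le1/2$. Finally, $|\log_2(1+y)|\le2|y|\le4\cdot2^{-s/4}$. ∎

### A.2 Proof of Lemma 5

Suppose that $u,a_1,a_2$ have level at least $s\ge48$ when instruction $t$ begins. As long as the doublings are accurate, each instruction raises each of the three levels by at least $1/2$. Instruction $t+j$ then begins with all levels at least $s+j/2$, and it performs at most seven doublings.

By Lemma 4, the conditional probability that some doubling from instruction $t$ on is inaccurate is at most
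$$\sum_{j\ge0}49\cdot2^{-(s+j/2)/2}<400\cdot2^{-s/2}.\tag{1}$$
If all of them are accurate, their errors sum to at most
$$\sum_{j\ge0}28\cdot2^{-(s+j/2)/4}<400\cdot2^{-12}<1/4.$$
This proves item 3.

By Lemma 3 and Chebyshev's inequality, the increases in height from the first $K$ steps of a variable sum to at least $K/2$, except with probability $4/K$. If the variable makes fewer than $K$ steps, we pad the sum with terms equal to $1$.

For item 1, take $K=2^{m+1}$. The initialization loop exits within $K$ rounds with probability at most $K\cdot2^{-2m-2}=2^{-m-1}$. So $h(u)\ge m$ after the initialization, except with probability $2^{-m-1}+2^{1-m}\le2^{-m/2}$. Together with (1), the failure probability is at most $401\cdot2^{-m/2}\le\varepsilon$.

For item 2, each of the three variables has made at least $t$ steps when instruction $t$ begins, and none has decreased. Except with probability $12/t$, all three therefore have level at least $\log_2(t/2)\ge48$. Together with (1), the failure probability is at most $12/t+400\sqrt{2/t}\le600/\sqrt t$. ∎

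## B Missing Proofs of Section 4

### B.1 Proof of Lemma 8

We first fix a version of Minsky's reduction to two counters [15]. Counters $n_1,\dots,n_r$ are encoded as the exponents of the first $r$ primes in $c_1$, and $c_2$ is scratch space. Each instruction becomes a macro that begins with the following *preamble*:

> Empty $c_2$. Move $c_1$ to $c_2$ and back. If $c_1=0$, set it to $1$.

An increment then multiplies $c_1$ by a prime. A test divides $c_1$ by a prime, restoring it if the remainder is nonzero.

Every macro is a bounded sequence of loops, and each loop decrements a counter that it does not increment. So the current macro ends from any configuration. After a preamble, $c_2=0$ and $c_1\ge1$, which encodes a configuration of the original program. Other prime factors of $c_1$ are irrelevant. The reduction therefore preserves both mortality and the halting probability. Each preamble also takes a zero branch on both counters, a fact that we use in Appendix B.3.

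It now suffices to describe programs with any number of counters. The program $P_M$ repeats the following *attempt*. It empties all counters and runs $M$, tossing a coin before each step. It abandons the attempt on heads, and halts if $M$ halts.

From any configuration, the current attempt ends almost surely. If $M$ halts on $0$, every subsequent attempt succeeds with the same positive probability. Otherwise no attempt started from its beginning succeeds. This gives item 1.

The program $P'_M$ first increments a counter $n$ until a coin shows heads. It then makes attempts as above, each on a copy of $n$. Copying uses an auxiliary counter that is emptied beforehand, so every attempt started from its beginning preserves $n$. If $M$ halts on every input, $P'_M$ halts almost surely from any configuration. Otherwise, with positive probability, it chooses an input on which no attempt succeeds. ∎

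### B.2 Proof of Theorem 11

Let $\kappa>0$ be the probability that a sample is not an atom. Call $c$ *good* if $\mu((-\infty,c))>0$ and the distribution $\mu$ conditioned on $(-\infty,c)$ has no largest value.

If $c$ is not good, then $c>x$ and $\mu((x,c))=0$ for some $x$ that is an atom or $-\infty$. For each such $x$, these values $c$ form an interval that can carry mass only at its right endpoint. There are countably many choices of $x$. Hence almost every sample that is not an atom is good.

Define a 5-DRA $\mathcal B_P$ as follows. It stores the next symbol $c$ and runs $\mathcal A_{P,1/2}$ on the subsequent symbols below $c$, skipping those above $c$. Whenever a symbol equals $c$, it starts again with a new $c$. It accepts when the simulated automaton accepts.

An atom almost surely reappears, and any other value almost surely does not. So, almost surely, $\mathcal B_P$ either accepts or eventually keeps a good $c$ forever. Given such a $c$, the symbols passed to the simulated automaton are independent samples from a distribution with no largest value.

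By Theorem 7, $\mathrm{reach}_\mu(\mathcal B_P)=1$ if $P$ is mortal. Considering only the first choice of $c$ gives
$$1-\mathrm{reach}_\mu(\mathcal B_P)\ge\tfrac{\kappa}{2}\,(1-\mathrm{halt}(P)).$$
Lemma 8 now yields both claims, with $\delta=\kappa/5$. ∎

### B.3 Proof of Theorem 12

Every reachability probability is left-c.e., as witnessed by the sequence $r_\ell$. Conversely, let $\alpha_0\le\alpha_1\le\cdots$ be computable rationals converging to $\alpha$. The case $\alpha=0$ is trivial, so fix a rational $\varepsilon\in(0,\alpha)$.

*The program.* Take a counter machine for a partial function $f$ from $\mathbb N$ to $V=\{0,\frac12,\frac14,\dots\}$. Consider the program with a *stage counter* $j$, initially $0$, that repeats the following attempt.

1. Empty all other counters. Then *announce* $j$ by moving it to an auxiliary counter and back, so that its value can be read from the trace as a number of loop iterations.
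2. Compute $f(j)$ on a copy of $j$. Toss a coin before each step, and abandon the attempt on heads.
3. If the computation returns $2^{-i}$, toss $i$ coins and halt if all show heads. If the program has not halted, including when $f(j)=0$, increment $j$.

From any configuration, the current attempt ends almost surely. Let $P$ be the two-counter form of this program from Appendix B.1. Put $\mathcal A=\mathcal A_{P,\varepsilon}$ and $r=\mathrm{reach}_\mu(\mathcal A)$.

*The function $f$.* Put $t_j=2^{49+2j}$. By Lemma 5(2), the run is calm from $t_j$ except with probability $2^{-j}$. Let $B_j$ be the event that the run accepts, or that an attempt beginning at or after instruction $t_j$ announces a value at least $j$. The probability that the first $\ell$ symbols witness $B_j$ is a computable rational.

To compute $f(j)$, search for the least $\ell_j\ge j$ for which this probability exceeds $1-2^{-j}$. Then return the largest element of $V$ that is at most
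$$\max\{0,\ \alpha_j-r_{\ell_j}(\mathcal A)-2^{1-j}\}.$$
This procedure is effective in the machine from which $\mathcal A$ is built. By Kleene's recursion theorem [13], some machine computes the function defined from its own automaton. We fix such a machine.

*Totality.* Suppose that $f(0),\dots,f(j-1)$ are defined. While the stage counter is below $j$, each attempt reaches step 3 with probability bounded away from $0$. So from any configuration, $P$ almost surely halts or announces values at least $j$ infinitely often. By Lemmas 5(2) and 6(2), and the countable union used in Theorem 7(2), the event $B_j$ has probability $1$. The search for $\ell_j$ therefore ends. By induction, $f$ is total.

*Lower bound.* Suppose that $r<\alpha$. Since $r_{\ell_j}\le r$, the values $f(j)$ are bounded away from $0$ for large $j$. Then $P$ is mortal, and Theorem 7(2) gives $r=1$. This contradicts $r<\alpha\le1$.

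*Upper bound.* Suppose that $r>\alpha$. Since $r_{\ell_j}\to r$, we have $f(j)=0$ for all large $j$. If $f$ is identically $0$, then $\mathrm{halt}(P)=0$, and so $r\le\varepsilon<\alpha$, a contradiction. Otherwise, let $j$ be the last index with $f(j)>0$.

Discard the runs that accept within $\ell_j$ symbols, those that do not witness $B_j$ within $\ell_j$ symbols, and those that are not calm from $t_j$. Their total probability is at most $r_{\ell_j}+2^{1-j}$.

In each remaining run, consider the first announcement that witnesses $B_j$. Its attempt begins with a preamble, which takes a zero branch on both counters. By Lemma 6(1), the trace up to the end of the announcement determines a configuration $\gamma$ of $P$ whose stage counter is at least $j$. The rest of the trace is the computation from $\gamma$.

The later coin outcomes are independent of the trace so far. From $\gamma$, the program halts with probability at most $f(j)$, because it executes step 3 at most once for each value of the stage counter. Therefore
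$$r\le r_{\ell_j}+2^{1-j}+f(j)\le\alpha_j\le\alpha,$$
a contradiction. Hence $r=\alpha$. ∎

### B.4 Proof of Theorem 13

We may take $\mu$ uniform on $(0,1)$. Delete the transitions that require the input to equal the stored value, and those that leave final states. Keep only the reachable states. Every path in the remaining graph has positive probability from every configuration at its first state. If some state cannot reach $F$, the answer is negative, so assume that all states can.

A transition from a non-final state in $Q_1$ is an *exit* unless it keeps the stored value and enters a non-final state. From $(q,x)$, the run up to its first exit is a finite Markov chain with transition probabilities $x$ and $1-x$. An exit occurs almost surely.

The probability $\pi_{q,e}(x)$ that the first exit is $e$ is a rational function of $x$, computable in polynomial time by solving a linear system. On $(0,1)$, it is either identically zero or everywhere positive. Call $e$ *dominant* for $q$ if $\lim_{x\to0}\pi_{q,e}(x)>0$. There are constants $c,C>0$ such that, for every $q$:

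- each dominant exit has probability at least $c$ when $x\le1/2$;
- the other exits have total probability at most $Cx$.

A *descent* is an exit that stores an input smaller than $x$ and enters a non-final state. The new value is then uniform on $(0,x)$. A *lower trap* is a nonempty set $T$ of non-final states of $Q_1$ such that every dominant exit for a state of $T$ is a descent into $T$. *Upper traps* are defined symmetrically at $x\to1$. The existence of a trap is decided by a greatest-fixed-point computation. We claim that $F$ is reached almost surely if and only if there is no trap.

Suppose that $T$ is a lower trap. Every state of $T$ has a dominant exit. So, with positive probability, the run enters $T$ and then descends within $T$ to a value $x<1/(4C)$. Each further descent halves the value in expectation. The probability of ever taking a non-dominant exit from there is at most $\sum_{i\ge0}Cx2^{-i}<1/2$. Thus $F$ is avoided with positive probability. Upper traps are symmetric.

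Suppose that there is no trap, and consider a non-final configuration $(q,x)$ with $x\le1/2$. The states reachable from $q$ by dominant descents do not form a trap. Some sequence of at most $|Q|$ dominant exits therefore consists of descents followed by an exit that enters $F$, empties the register, or stores a larger input. With probability at least $c^{|Q|}/4$, the run thus reaches $F$, an empty register, or a value in $[1/4,3/4]$. The same holds symmetrically for $x\ge1/2$.

If the register is empty or lies in $[\theta,1-\theta]$, each outgoing transition can be taken with probability at least $\theta/2$ while keeping any stored value in $[\theta/2,1-\theta/2]$. Following a shortest path to $F$ then succeeds with probability bounded below by a positive constant. So $F$ is reached from every configuration with probability bounded away from $0$. By Lévy's zero–one law, it is reached almost surely. ∎
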